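# Self-calibration of Venn Probability Machines by Swapping Two Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A Venn probability machine forecasts each label by a finite set of probability measures. The main theorem of Vovk, Shafer, and Nouretdinov says that, for independent and identically distributed examples, these forecasts withstand every permutation-invariant martingale test of calibration. We prove it by one change of variables in a finite sum: two examples are swapped. The proof uses no auxiliary lemma and no conditional distribution. The printed statement needs one correction. It lets the tests look at the objects, and in that form it is false; indeed, any machine passing all such tests is vacuous on every new object. We prove the theorem for all taxonomies and all tests based on forecasts and labels, and we show what remains true for tests that use objects. A short proof that a universal Venn probability machine exists is also included.

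## 1 Introduction

In on-line probability forecasting, objects $x_1,x_2,\ldots$ arrive one at a time, and the label $y_n$ of each has to be forecast before it is revealed. Suppose, for this informal section, that the labels are binary. Calibration then means that among the steps where the forecast was about $p$, the fraction of 1s is about $p$ (see Dawid [1]). This requirement involves neither the order of the steps nor the objects.

Vovk, Shafer, and Nouretdinov [2] gave the requirement a meaning for a finite horizon. A gambler starts with one unit and bets against the forecasts, at the odds they imply, without risking debt. The gambler's final capital must not depend on the order of the steps, and a large final capital counts as evidence of miscalibration. Theorem 1 of [2] says that no such gambler can expect to profit against a Venn probability machine.

That paper omits its proofs and refers to the book [3]. Vovk and Petej [4] later described the book's validity result as complicated and offered a simpler property with a short proof. Their property, however, concerns a single step, whereas the gambler may link all the steps together.

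This paper gives a proof for the whole sequence that is about as short as theirs for one step. The machine's forecast, computed with the true label, is an average over a group of examples containing the current one. So the gambler's capital before a bet is an average of terms, one for each member of the group. Swapping that member with the current example turns its term into the capital after the bet. If the bets are settled from the last step to the first, the swap disturbs nothing else.

Our gambler sees the forecasts and the labels. The formal definition in [2] also shows the gambler the objects, although the introduction of [2] points out that a reliable forecaster is free to ignore them. We show in §4 that the theorem cannot hold under that definition. Earlier proofs, and the ideas borrowed from them, are discussed in §6.

## 2 Multiprobability forecasts and their calibration

The definitions in this section come from [2], with the one change noted at the end. Let $\mathbf X$ be a measurable space of objects, $\mathbf Y$ a finite set of labels, and $\mathbf Z:=\mathbf X\times\mathbf Y$ the space of examples $z=(x,y)$. We write $\mathcal P(\mathbf Y)$ for the probability measures on $\mathbf Y$, $\delta_y$ for the point mass at $y$, and $\square$ for the empty sequence. Each step $n=1,\ldots,N$ has three moves:

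1. an object $x_n\in\mathbf X$ is shown;
2. the forecaster chooses a finite nonempty set $P_n\subseteq\mathcal P(\mathbf Y)$;
3. the label $y_n\in\mathbf Y$ is shown.

A *probability machine* is a measurable rule for choosing $P_n$ from $z_1,\ldots,z_{n-1},x_n$.

A *game $N$-martingale* is a real function $M$ on sequences of at most $N$ triples $(x,p,y)\in\mathbf X\times\mathcal P(\mathbf Y)\times\mathbf Y$ such that

$$M(s)=\int_{\mathbf Y}M(s,x,p,y)\,p(dy)\tag{1}$$

for all $x$, all $p$, and all sequences $s$ of fewer than $N$ triples. It is a *calibration $N$-martingale* if it is nonnegative and its value on $N$ triples does not depend on their order. We call $M$ *object-free* if it does not depend on the objects, and then omit them from the notation. Sets of forecasts are judged by their most favorable elements:

$$M(x_1,P_1,y_1,\ldots,x_N,P_N,y_N):=\min_{p_1\in P_1,\ldots,p_N\in P_N}M(x_1,p_1,y_1,\ldots,x_N,p_N,y_N).$$

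For a probability measure $Q$ on $\mathbf Z$, a *$Q^N$-martingale* is a function $S$ on sequences of at most $N$ examples such that $S(t)=\int S(t,z)\,Q(dz)$ whenever $t$ has fewer than $N$ examples.

Let $M$ be a calibration $N$-martingale with $M(\square)=1$. A machine *passes* $M$ if for every $Q$ there is a $Q^N$-martingale $S$ with $S(\square)=1$ and

$$M(x_1,P_1,y_1,\ldots,x_N,P_N,y_N)\le S(z_1,\ldots,z_N)\quad\text{for all }z_1,\ldots,z_N.\tag{2}$$

Evidence against the machine is then at least as strong evidence against $Q^N$. The machine is *finitarily calibrated* if, for every $N$, it passes all such $M$ that are object-free. The word "object-free" is our only change to the definition in [2].

## 3 Self-calibration by swapping

A *taxonomy* is a sequence of measurable maps $A_n:\mathbf Z^n\to\mathbb N^n$,

$$A_n(z_1,\ldots,z_n)=(\alpha_1,\ldots,\alpha_n),$$

such that permuting the $z_i$ permutes the $\alpha_i$ in the same way. Examples with equal $\alpha_i$ form a *group*. The group of the $n$th example at step $n$, and the empirical distribution of its labels, are

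$$G_n:=\{i\le n:\alpha_i=\alpha_n\},\qquad p_n:=\frac1{|G_n|}\sum_{i\in G_n}\delta_{y_i}.\tag{3}$$

The forecaster cannot compute $p_n$, since $y_n$ is not yet known. The *Venn probability machine* (VPM) of the taxonomy evaluates (3) with each element of $\mathbf Y$ in place of $y_n$, and outputs the set $P_n$ of the results. In particular, $p_n\in P_n$.

**Theorem 1** *For every taxonomy, the corresponding VPM is finitarily calibrated.*

**Proof** Let $M$ be an object-free calibration $N$-martingale with $M(\square)=1$, and let $\mathbb E$ denote expectation under $Q^N$. With $p_n$ as in (3), put

$$M_n:=M(p_N,y_N,\ldots,p_n,y_n),\qquad M_{N+1}:=M(\square)=1.$$

Each $M_n$ is determined by the labels and the sets $G_1,\ldots,G_N$, so it is measurable and takes finitely many values. By (1) and (3),

$$M_{n+1}=\sum_{i=1}^n\frac{\mathbf 1\{i\in G_n\}}{|G_n|}\,M(p_N,y_N,\ldots,p_{n+1},y_{n+1},p_n,y_i).\tag{4}$$

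In the $i$th term, swap $z_i$ and $z_n$. At every step $m\ge n$ the two examples take their $\alpha$-values with them. Hence the pairs $(p_m,y_m)$ with $m>n$ are unchanged, and so is the condition $i\in G_n$. When that condition holds, the swap stays inside $G_n$, so $G_n$ and $p_n$ are unchanged too. The only effect on the term is therefore to replace its last argument $y_i$ by $y_n$. Since the swap preserves $Q^N$,

$$\mathbb E M_{n+1}=\sum_{i=1}^n\mathbb E\left(\frac{\mathbf 1\{i\in G_n\}}{|G_n|}\,M_n\right)=\mathbb E M_n.$$

Thus $S(z_1,\ldots,z_n):=\int M_1\,Q(dz_{n+1})\cdots Q(dz_N)$ is a $Q^N$-martingale with $S(\square)=\mathbb E M_1=1$. Finally, since $M$ ignores order and $p_n\in P_n$,

$$S(z_1,\ldots,z_N)=M_1=M(p_1,y_1,\ldots,p_N,y_N)\ge M(P_1,y_1,\ldots,P_N,y_N).\qquad\blacksquare$$

**Remark** The equality $\mathbb E M_1=M(\square)$ used only the exchangeability of the examples, and no symmetry of $M$. If (1) holds with "$\ge$", so that $M$ is a game supermartingale, the same lines give $\mathbb E M_1\le M(\square)$. This yields the theorem for events as well. Let $E$ be a permutation-invariant set of sequences of $N$ forecast–label pairs, and let $M$ be any nonnegative object-free game supermartingale that is at least 1 on $E$. Then $(p_1,y_1,\ldots,p_N,y_N)\in E$ implies $M_1\ge1$, and so has probability at most $M(\square)$.

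## 4 Discussion of the proof and of the objects

The mechanism is already visible in the Bernoulli case, with no objects, one group, and $\mathbf Y=\{0,1\}$. Identify a forecast with the probability it gives to 1, so that $p_n=(y_1+\cdots+y_n)/n$, and take $N=2$. By (1), a correct forecast made with certainty leaves the capital unchanged. So $M_1=1$ on the label sequences 00 and 11. On 01 and 10 it equals $M(\frac12,1)$ and $M(\frac12,0)$, respectively. The swap interchanges these two equally likely sequences, and the two values average to 1.

Now suppose that $M$ may look at the objects. The $i$th term of (4) ends with $(x_n,p_n,y_i)$. The swap turns this into $(x_i,p_n,y_n)$, whereas we need $(x_n,p_n,y_n)$. No other proof, and no other useful machine, can get around this.

**Proposition 1** *Let the one-point subsets of $\mathbf X$ be measurable. Suppose a probability machine passes every calibration $N$-martingale starting from 1, object-free or not. Then $P_N$ contains $\delta_y$ for every $y\in\mathbf Y$ whenever $x_N\notin\{x_1,\ldots,x_{N-1}\}$.*

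**Proof** Fix $z_1,\ldots,z_{N-1}$, an object $a$ not occurring in them, and a label $b$. Let $M$ be the product, over the triples $(x,p,y)$ in its argument, of the factors

$$1+\mathbf 1\{x=a\}\bigl(\mathbf 1\{y=b\}-p(\{b\})\bigr).\tag{5}$$

Each factor is nonnegative and has mean 1 under $p$, so $M$ is a calibration $N$-martingale with $M(\square)=1$.

Let $Q$ be the empirical distribution of $z_1,\ldots,z_{N-1},(a,b)$. Under $Q$, the object $a$ always has label $b$, so the left-hand side of (2) is at least 1 almost surely. The right-hand side has mean 1. Hence the left-hand side equals 1 on every sequence of positive probability. On the sequence $z_1,\ldots,z_{N-1},(a,b)$ its value is $2-\max_{p\in P_N}p(\{b\})$. Therefore $\delta_b\in P_N$. ∎

For an explicit counterexample to the statement printed in [2], take $\mathbf X=\mathbf Y=\{0,1\}$, the one-group taxonomy, $N=2$, and $a=b=1$ in (5). Let $Q$ be uniform on $\{(0,0),(1,1)\}$. The left-hand side of (2) is $3/2$ on the sequence $(0,0),(1,1)$ and 1 on the other three possible sequences. Its mean is $9/8$, so no $S$ exists.

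The swap does prove something about tests that use objects. It suffices to judge each object, like each forecast, by the most favorable member of a set, namely its group.

**Proposition 2** *Consider any VPM, any $Q$, and any measurable calibration $N$-martingale $M$ with $M(\square)=1$. There is a $Q^N$-martingale $S$ with values in $[0,\infty]$ such that $S(\square)=1$ and, for all $z_1,\ldots,z_N$,*

$$\min_{j_1\in G_1,\ldots,j_N\in G_N}M(x_{j_1},P_1,y_1,\ldots,x_{j_N},P_N,y_N)\le S(z_1,\ldots,z_N).$$

**Proof** In the proof of Theorem 1, read $M(p_N,y_N,\ldots,p_n,y)$ as the average of

$$M(x_{j_N},p_N,y_N,\ldots,x_{j_n},p_n,y)$$

over $(j_n,\ldots,j_N)\in G_n\times\cdots\times G_N$. These averages are nonnegative and measurable, so all the integrals are defined. Equation (4) still holds, because (1) holds for each $x$. The swap preserves the multiset of objects in $G_m$ for $m>n$, and also that in $G_n$ when $i\in G_n$. So again it only replaces $y_i$ by $y_n$, and $\mathbb E M_1=1$. Define $S$ as before, and note that a minimum does not exceed an average. ∎

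In particular, (2) holds whenever $M$ sees the objects only through a feature that is constant on each group. The martingale $S$ is almost surely finite, and it is finite everywhere if $M$ is bounded.

## 5 A universal machine

For completeness we also prove the other theorem of [2]. The construction is the histogram suggested there, and the argument is the usual one of bias and variance (cf. [5]). Let $\rho$ denote variation distance.

**Theorem 2** *If $\mathbf X$ is a Borel space, there is a VPM such that, for every $Q$ and every version $Q(\cdot\mid x)$ of the conditional distribution of the label,*

$$\max_{p\in P_n}\rho\bigl(Q(\cdot\mid x_n),p\bigr)\to0\quad\text{in }Q^\infty\text{-probability}.$$

**Proof** Identify $\mathbf X$ with a Borel subset of $[0,1)$. At step $n$, cut $[0,1)$ into $k_n$ equal intervals, where $k_n$ is the largest power of 2 not exceeding $\sqrt n$. Group the examples by the cells containing their objects.

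Give each of the first $n$ examples the reciprocal of the size of its group. These $n$ numbers have the same expectation, and their sum is the number of groups. Hence $\mathbb E(1/|G_n|)\le k_n/n\le n^{-1/2}$.

Fix a label $y$. Put $\eta(x):=Q(\{y\}\mid x)$, and let $\eta_n(x)$ be the $Q$-average of $\eta$ over the cell of $x$ (zero on null cells). Given the cells of $x_1,\ldots,x_n$, the number $p_n(\{y\})$ is an average of $|G_n|$ independent indicators with mean $\eta_n(x_n)$. Therefore

$$\mathbb E\bigl(p_n(\{y\})-\eta_n(x_n)\bigr)^2\le\mathbb E(1/|G_n|)\le n^{-1/2}.$$

The groups do not depend on the labels, so $|p(\{y\})-p_n(\{y\})|\le1/|G_n|$ for all $p\in P_n$. By the triangle and Cauchy–Schwarz inequalities,

$$\mathbb E\max_{p\in P_n}|p(\{y\})-\eta(x_n)|\le n^{-1/2}+n^{-1/4}+\mathbb E|\eta_n(x_1)-\eta(x_1)|.$$

Lévy's theorem says that $\mathbb E(\xi\mid\mathcal F_n)\to\xi$ in $L^1$ when the $\sigma$-algebras $\mathcal F_n$ increase and $\xi$ is integrable and measurable with respect to the $\sigma$-algebra they generate. Our partitions are nested and generate the Borel sets, so the last term tends to 0. Summing over $y$ and applying Markov's inequality completes the proof. ∎

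## 6 Comparisons

The closest earlier work is the validity theorem in the book [3] (Theorem 6.6). As we recall it, that theorem is also formulated for forecasts and labels alone, and is proved by reversing time in the general setting of on-line compression models. We have not been able to check this recollection against the text. We claim no priority for the object-free formulation or for the reversal of time.

The short proof in [4, Theorem 1] selects the same forecast $p_n$ as we do. It conditions on the multiset of examples and then on the forecast, obtaining $\mathbb E(y_n\mid p_n)=p_n$ for binary labels. The extensions in [6, 7] also concern one step. This property alone does not give the bound needed for Theorem 1. For example, let $y_1,y_2$ be independent fair bits, let $q_1=1/2$, and let $q_2$ be $1/2$ if $y_1=y_2$ and $y_2$ otherwise. Then $\mathbb E(y_n\mid q_n)=q_n$ for both $n$, yet the calibration martingale with final value $1+(y_1-q_1)(y_2-q_2)$ starts from 1 and has final mean $9/8$. It is also shown in [4] that an invariant form of the one-step property essentially characterizes Venn predictors, but passing from there to the on-line statement still requires the theorem of [3].

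The shortest route to Theorem 1 that we can assemble from earlier work combines [4] with the backward argument for conformal prediction ([8]; [9, Appendix A.1]). It has four stages:

1. Introduce the $\sigma$-algebras generated by the multiset of $z_1,\ldots,z_n$ and by $z_{n+1},\ldots,z_N$. Check that they are nested and determine the later forecasts.
2. Show that, given the $n$th of them, $z_n$ is a uniform draw from the multiset.
3. Condition further on $p_n$, and show that $y_n$ then has distribution $p_n$.
4. Deduce that the reversed capital process is a martingale, and take expectations.

The proof in §3 exploits the same symmetry but replaces these stages by the substitution in (4). It never identifies a conditional law, and it needs no backward filtration or measurable structure on multisets. Repeated examples need no separate attention, and $M$ need not be assumed measurable.

Swapping the test example with an earlier one is a familiar device in conformal prediction, central for instance to Barber, Candès, Ramdas, and Tibshirani [10]. That later outputs are unaffected by permuting earlier examples is the key to the independence of on-line p-values in [8] and [11, Theorem 8.2]. Our contribution is to apply the swap directly to the gambler's capital. Proposition 1 is an elementary relative of the impossibility results for distribution-free inference about conditional probabilities in [3, §5.2] and [12].
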